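# Online tracking of moving sparse sources from a number of random measurements per step that does not depend on the area

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse time-varying optimization is often used to follow a few targets on a large grid. Stable recovery of $k$ sources among $n$ cells from one snapshot takes order $k\log(n/k)$ measurements. We show that tracking removes the dependence on $n$. We consider $k$ sources with constant, unknown, nonnegative amplitudes on a grid of fixed dimension, with boundedly many sources per cell. Together they travel at most $v$ cells per step, and their motion is otherwise arbitrary. We give an online algorithm that uses $O\big(\log\binom{k+v}{k}\big)$ fresh Gaussian measurements per step. For any signal and noise chosen independently of the matrices, its expected cumulative squared error is within a constant factor of the noise energy plus the error of any such trajectory, up to two additive terms. These are a start-up cost logarithmic in $n$, and the trajectory's squared increments times a factor exponentially small in the number of measurements. For $n\ge 2k+v$, this number of measurements is order-optimal among non-adaptive sensing schemes. Without a speed limit, we obtain a constant-factor dynamic regret bound that is linear in the distance traveled.

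## 1 Introduction

Many estimation problems concern a sparse vector that changes while it is being measured. A standard example is localization: an area is divided into $n$ cells, a few of them contain a source, and sensors record linear combinations of the cell intensities. Surveys of such problems can be found in [5, 22].

When no model of the evolution is available, online learning suggests evaluating a tracker by its *dynamic regret*, which is usually bounded by the path length of a reference sequence [18, 23]. Fosson [11] carried out this program for sparse problems. She proved path-length bounds for online Douglas–Rachford splitting and for distributed soft thresholding, and tested both on indoor target tracking.

That experiment raises a question which those bounds do not answer. Their path length is Euclidean, so a unit source contributes $\sqrt2$ whether it steps to an adjacent cell or crosses the whole area. Moreover, their reference sequence consists of the minimizers of single-snapshot problems, and a snapshot is reliable only with order $k\log(n/k)$ measurements. Physical motion carries much less information than this. If the $k$ sources travel a total distance of at most $v$ in one step, the logarithm of the number of possible next configurations is $O\big(\log\binom{k+v}{k}\big)$, whatever the area.

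The goal of this paper is to prove that this quantity is the number of measurements per step that tracking requires. For sources moving at unit speed it is of order $k$. For $v\le k$ it is of order $v\log(ek/v)$, which can be far smaller than the number of sources.

Searching near the previous estimate is not enough. A burst of noise can hide a source while it travels, and the source must then be found again, although no single snapshot suffices to locate it. Amplitudes may differ by many orders of magnitude. When there are fewer measurements than sources, amplitudes must also be averaged over time, under a noise level that varies arbitrarily.

In summary, we prove three results for sources with constant nonnegative amplitudes, boundedly many per cell, on a grid of fixed dimension.

1. With fresh Gaussian matrices independent of the signal and noise, $O\big(\log\binom{k+v}{k}\big)$ measurements per step suffice to compete with every trajectory of speed $v$. The guarantee is in expectation, up to a constant factor and the two additive terms described in the abstract (Theorem 1).
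2. Against trajectories of any speed, the same algorithm has regret linear in the distance traveled. The coefficient decays exponentially in the number of measurements per source (Theorem 2).
3. If $n\ge 2k+v$, no non-adaptive sensing scheme achieves the first guarantee with a smaller order of measurements, even with an offline estimator (Theorem 3).

The paper is organized as follows. Section 2 states the problem. Section 3 presents the algorithm, and Section 4 analyzes it. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Problem statement

Let $\mathcal G\subset\mathbb Z^d$ be a box with $n$ cells, equipped with the $\ell_1$ distance $|i-i'|$. Vectors in $\mathbb R^n$ are indexed by cells, $\mathbf 1_i$ is the indicator of cell $i$, and $\|\cdot\|$ is the Euclidean norm. At each time $t=1,2,\dots$ we observe $A_t$ and
$$y_t=A_t\tilde x_t+e_t ,$$
and then output an estimate $x_t$ of $\tilde x_t\in\mathbb R^n$.

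**Assumption 1.** The sequences $\tilde x_t$ and $e_t$ are arbitrary and deterministic. The matrices $A_t\in\mathbb R^{2m\times n}$ are independent, with independent $N(0,1/m)$ entries.

Random signals and noise that are independent of the matrices are covered by conditioning. We split the rows into two blocks of size $m$, written $y_t'=A_t'\tilde x_t+e_t'$ and $y_t''=A_t''\tilde x_t+e_t''$.

The signal need not be sparse or bounded. Structure enters only through the sequences with which we compete. Fix positive integers $k\le n$ and $\kappa$. A *$k$-source trajectory* is a sequence
$$z_t=\sum_{j=1}^k a_j\mathbf 1_{i_{j,t}},\qquad a_j\ge0,\quad i_{j,t}\in\mathcal G,$$
with at most $\kappa$ sources in any cell at any time. Its *energy* and its *transport path length* are
$$\mathcal E=\sum_j a_j^2,\qquad P_T=\sum_{t=2}^T\sum_j|i_{j,t}-i_{j,t-1}| .$$
It has *speed at most $v$*, where $v$ is a positive integer, if $\sum_j|i_{j,t}-i_{j,t-1}|\le v$ for all $t\ge2$.

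### 2.1 Performance metric: dynamic regret

For $C\ge1$, the dynamic regret with factor $C$ against a trajectory $z$ is
$$\mathbf{Reg}^C_T(z)=\mathbb E\sum_{t=1}^T\|x_t-\tilde x_t\|^2-C\sum_{t=1}^T\big(\|z_t-\tilde x_t\|^2+\|e_t\|^2\big).$$
Unlike in [11], the loss is the estimation error itself rather than an Elastic-net cost. If $\tilde x=z$ and there is no noise, the regret is the total tracking error.

### 2.2 Summary of previous literature

Table 1 lists the closest results that we know. RIP denotes the restricted isometry property, which at order $q$ requires order $q\log(n/q)$ rows [12].

| Reference | Structure used | Online | Requirement on the sensing |
|---|---|---|---|
| [11] | Euclidean path length of minimizers | yes | bounded data; regret is relative to snapshot minimizers |
| [4] | sparsity and bounded variation | yes | RIP of order at least $k$ |
| [21, 22] | slowly changing support | yes | RIP of order at least $k$ |
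| [3] | sparse increments | no | RIP of the order of the increments |
| [14] | supports close in earth mover's distance | no | measurements that mix all times |
| This paper | constant amplitudes, speed $v$ | yes | $O\big(\log\binom{k+v}{k}\big)$ fresh Gaussian rows per step |

*Table 1. Guarantees for time-varying sparse signals.*

The closest in spirit is the work of Hegde, Indyk and Schmidt [14]. They show that an earth mover's constraint can replace the logarithm of the area by the logarithm of the average displacement. They allow arbitrary amplitudes, but they measure and decode the whole space-time array at once. Online trackers with propagated weights [9] or with a transport penalty [8] have also been proposed. We know of no bound for them with a number of measurements independent of $n$.

### 2.3 Notation and tools

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on $d$ and $\kappa$. Let
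$$s=\min(k,v),\qquad L=\log\frac{e(k+v)}{s},\qquad H=sL .$$
The usual binomial estimates give $\log\binom{k+v}{k}\le H\le3\log\binom{k+v}{k}$. Let $\tau$ be the smallest power of two with $\tau\ge k/s$. Then
$$k\le s\tau<2k,\qquad v\tau\le2\max(k,v),\qquad \log(2\tau)\lesssim L, \tag{1}$$
and $\tau=1$ when $v\ge k$.

Besides Stein's identity and Fano's inequality, we use two classical results.

*Maximal inequality* [13]. For $f\in\ell_2(\mathbb Z)$, let $\mathcal Mf(t)$ be the supremum of the averages of $|f|$ over finite intervals containing $t$. Then $\sum_t\mathcal Mf(t)^2\lesssim\sum_tf(t)^2$. Finite sequences are extended by zero.

*Gordon's theorem* [12, Theorem 9.21]. Let $A\in\mathbb R^{m\times n}$ have independent $N(0,1/m)$ entries, let $\mathcal T$ be a subset of the unit sphere, and let $\gamma\sim N(0,I_n)$. For $u>0$, with probability at least $1-e^{-u^2/2}$,
$$\sqrt m\,\inf_{x\in\mathcal T}\|Ax\|\ge\sqrt{m-1}-\mathbb E\sup_{x\in\mathcal T}\langle\gamma,x\rangle-u .$$

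## 3 O-WT: Online weight transport

The algorithm knows $k$ and $v$. It does not know the amplitudes, the initial positions, the noise level or the horizon.

Time is divided into *batches* $\beta=1,2,\dots$ of $\tau$ consecutive steps. Repeated halving divides each batch into $2\tau-1$ *dyadic intervals*, counting the batch itself. During batch $\beta$, each cell has a weight $w_\beta(i)\in(0,1]$, which expresses how plausible a source is there. For $t$ in batch $\beta$, put
$$\alpha_t(i)=w_\beta(i)/\tau,\qquad \omega_t(i)=\sqrt{\log(e/\alpha_t(i))} .$$
We also set
$$B=3kL,\qquad \delta=(H/m)^{1/4},\qquad K(i,i')=c_d(1+|i-i'|)^{-d-1},$$
where $c_d$ is chosen so that $\sum_{i'\in\mathbb Z^d}K(i,i')=1$.

Amplitudes are averaged by a *scalar filter* with a level $h>0$. Its state is a probability measure $\mu$ on $\mathbb R$, initially a point mass. Given an observation $b$ and a rate $\alpha\in(0,1]$, the filter updates
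$$\mu(d\zeta)\leftarrow\frac1\Lambda\,e^{-(\zeta-b)^2/(4h^2)}\Big[\mu(d\zeta)+\frac{\alpha\,d\zeta}{2h\sqrt\pi}\Big], \tag{2}$$
where $\Lambda$ normalizes the mass to one. It outputs the mean of the new state.

Filters are grouped in *epochs*. An epoch has a level $h$, a time interval $[t_0,t_0+\ell)$, and one filter per cell.

**Algorithm 1 (O-WT).** Set $x_0=0$ and $w_1(i)=k/n$. Set $p_t=0$ and $\sigma_t=0$ for $t\le0$. For $t=1,2,\dots$:

1. *Prediction.* Let $p_t=x_{t-1}+\hat\Delta_t$, where $\hat\Delta_t$ is the least-norm minimizer over $x$ of
$$\|y_t'-A_t'x_{t-1}-A_t'x\|+\frac5{\sqrt m}\sum_i\omega_t(i)|x(i)| .$$

2. *Gradient step.* Let $\rho_t=y_t''-A_t''p_t$, $\ \sigma_t=\|\rho_t\|/\sqrt m$, and $b_t=p_t+(A_t'')^\top\rho_t$.

3. *Refinement.* If $\sigma_t=0$, output $x_t=b_t$. Otherwise, let $h\in\{2^l:l\in\mathbb Z\}$ satisfy $\sigma_t\le h<2\sigma_t$.
   - If no epoch of level $h$ contains $t$, open one on $[t,t+\ell)$. Here $\ell$ is the least integer in $[1,\tau)$ such that the average of $\sigma_{t-\ell},\dots,\sigma_{t-1}$ is at most $\delta h$. The filters start at the entries of the average of $p_{t-\ell},\dots,p_{t-1}$. If there is no such integer, take $\ell=\tau$ and start the filters at $0$.
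   - In the epoch of level $h$ containing $t$, feed $(b_t(i),\alpha_t(i))$ to the filter of each cell $i$, and let $x_t(i)$ be its output. We say that this epoch *serves* $t$.

4. *Transport.* If $t$ ends batch $\beta$, compute for each dyadic interval $I$ of the batch
$$g_I=|I|^{-1/2}\sum_{t'\in I}b_{t'},\qquad w^I(i)=\min\big\{1,\;w_\beta(i)\,e^{g_I(i)^2/\theta_I^2}\big\}.$$
Here $\theta_I$ is the infimum of the positive values for which $\sum_iw^I(i)\le6B$. If the infimum is zero, define $w^I$ as the limit. Then set
$$w_{\beta+1}(i')=\frac1{12\tau}\sum_I\sum_iK(i,i')\,w^I(i).$$

Since $w^I\ge w_\beta$, the construction gives
$$w_\beta\le1,\qquad \sum_iw_\beta(i)\le B,\qquad \sum_i\alpha_t(i)\le3H,\qquad w_{\beta+1}\ge\frac{c_d}{12}\,w_\beta. \tag{3}$$

Each time step solves one second-order cone program. Each filter state is a mixture of a point mass and at most $\tau$ Gaussians. Each batch requires $2\tau-1$ monotone scalar equations and one convolution. Thus the work per step does not grow with $t$, and configurations of sources are never enumerated. We assume that these operations are carried out exactly.

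### 3.1 Related literature

Step 1 is a square-root Lasso [7] with weights, in the spirit of [9, 20]. The interpretation of $b_t$ as the signal plus Gaussian noise is familiar from approximate message passing [10]. Update (2) is a fixed-share or change-point filter [1, 15], and its analysis by Stein's identity follows Leung and Barron [16]. Step 4 is related to track-before-detect methods [2, 6] and to first-moment multi-target filters [17]. Our contribution is the choice of epochs and thresholds, and the proof that the resulting feedback loop is stable at the optimal number of measurements.

## 4 Dynamic regret analysis for O-WT

Throughout this section Assumption 1 holds, and $m\ge C_0H$ for a sufficiently large $C_0=C_0(d,\kappa)$. In particular $\delta\le1/2$. Fix $T$ and a trajectory $z$ of speed at most $v$, with the sources kept at rest after time $T$. Sums over $t$ run from $1$ to $T$. Sums over $\beta$ run over the batches completed by time $T$.

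Let $u_t=\tilde x_t-p_t$, and define
$$\mathsf X=\mathbb E\sum_t\|x_t-\tilde x_t\|^2,\qquad \mathsf U=\mathbb E\sum_t\big(\|u_t\|^2+\|e_t\|^2\big),$$
$$\mathsf W=\sum_t\big(\|\tilde x_t-z_t\|^2+\|e_t\|^2\big),\qquad \mathsf S=\sum_{t\ge2}\|z_t-z_{t-1}\|^2 .$$

Comparing with $x=0$ in Step 1, and using $\omega_t\ge1$, gives
$$\|\hat\Delta_t\|\le\sqrt m\,\|y_t'-A_t'x_{t-1}\|. \tag{4}$$
Each filter output is a convex combination of the filter's starting point and its observations. By induction, the vectors $p_t,b_t,x_t$ therefore have finite moments of all orders.

We first describe the noise in $b_t$. Let $\hat u_t=u_t/\|u_t\|$, or a fixed unit vector if $u_t=0$. Let $\mathcal F_t$ be generated by $A_1,\dots,A_{t-1}$, $A_t'$ and $A_t''\hat u_t$.

**Lemma 1.** We have $b_t=\tilde x_t+\eta_t+\xi_t$, where $\eta_t$ and $\sigma_t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the vector $\xi_t$ is centered Gaussian with covariance at most $\sigma_t^2I$. With $\pi_t=(\|u_t\|-\sqrt m\,\sigma_t)_+$,
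$$\mathbb E\sum_t\big(\sigma_t^2+\|\eta_t\|^2+\pi_t^2\big)\le5\,\mathsf U/m .$$

*Proof.* Drop the index $t$, write $A=A_t''$ and $e=e_t''$, and condition on $A_1,\dots,A_{t-1},A_t'$. Let $\Pi=I-\hat u\hat u^\top$. The residual $\rho=\|u\|A\hat u+e$ is independent of $A\Pi$. Hence the decomposition holds with
$$\xi=\Pi A^\top\rho,\qquad \eta=\big[(\|A\hat u\|^2-1)\|u\|+\langle A\hat u,e\rangle\big]\hat u .$$

Put $R^2=\|u\|^2+\|e\|^2$. Direct computation gives $\mathbb E\|\rho\|^2=R^2$ and $\mathbb E\|\eta\|^2\le2R^2/m$, as well as
$$\operatorname{Var}\|\rho\|^2=\big(2\|u\|^4+4\|u\|^2\|e\|^2\big)/m\le2R^4/m .$$
Since $R\pi\le|R^2-\|\rho\|^2|$ and $\pi\le R$, we obtain $\mathbb E\pi^2\le2R^2/m$. ∎

### 4.1 The weights find the sources

Let $D_{j,\beta}=\sum_{t\in\beta}|i_{j,t}-i_{j,t-1}|$, with the conventions $i_{j,0}=i_{j,1}$ and $D_{j,0}=0$. Then $\sum_jD_{j,\beta}\le v\tau$. By (1), the sources visit at most $\sum_j\min(\tau,1+D_{j,\beta})\le3k$ cells in a batch.

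Put $r_t=\tilde x_t-z_t+\eta_t$, so that $b_t=z_t+r_t+\xi_t$. By Lemma 1,
$$\mathbb E\sum_t\big(\|r_t\|^2+H\sigma_t^2\big)\lesssim\mathsf W+(H/m)\mathsf U. \tag{5}$$
Define
$$\Theta_\beta^2=\max_{N\in\{1,2,4,\dots,\tau\}}\ \frac1N\sum_{|I|=\tau/N}\theta_I^2 ,$$
where $I$ ranges over the dyadic intervals of batch $\beta$. The next lemma shows that these thresholds are controlled by the disturbances, however strong the sources are.

**Lemma 2.** $\;kL\,\mathbb E\sum_\beta\Theta_\beta^2\lesssim\mathsf W+(H/m)\mathsf U$.

*Proof.* Fix a batch, condition on the matrices before it, and write $w=w_\beta$. The function
$$F(g)=\sum_i\log\big(1+w(i)e^{g(i)^2}\big)$$
is convex, even and coercive, and $F(0)\le B$. Hence $\|g\|_w=\inf\{\theta>0:F(g/\theta)\le3B\}$ is a norm. We have $F(g)\le B+\|g\|^2$. Convexity in $\lambda$ also gives $F(\sqrt\lambda\,g)\le\lambda F(g)+B$ for $\lambda\in[0,1]$. Therefore
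$$\|g\|_w^2\le\frac{\|g\|^2}{2B},\qquad \|g\|_w^2\le\max\Big\{1,\frac{F(g)}{2B}\Big\}. \tag{6}$$

Define $r_I$ and $\xi_I$ from $r_t$ and $\xi_t$ as $g_I$ is defined from $b_t$. Outside the at most $3k\le B$ visited cells, $g_I=r_I+\xi_I$. Since $\min(1,y)\le\log(1+y)/\log2$ and $1+3/\log2<6$, it follows that
$$\theta_I\le\|r_I+\xi_I\|_w. \tag{7}$$

Next, consider a random vector $\Gamma$ with $\mathbb Ee^{\langle\lambda,\Gamma\rangle}\le e^{\|\lambda\|^2/2}$ for all $\lambda\in\mathbb R^n$. Expand the product $e^{F(\Gamma/2)}=\prod_i(1+w(i)e^{\Gamma(i)^2/4})$. In each factor use $e^{x^2/4}=\mathbb Ee^{\gamma x/\sqrt2}$, with independent standard Gaussians $\gamma$. Since $\mathbb Ee^{\gamma^2/4}=\sqrt2$, we get
$$\mathbb Ee^{F(\Gamma/2)}\le\prod_i\big(1+\sqrt2\,w(i)\big)\le e^{\sqrt2B}.$$
By (6),
$$\mathbb E\big(\|\Gamma\|_w^2-4\big)_+\le\mathbb Ee^{F(\Gamma/2)-2B}\le e^{-B/2}. \tag{8}$$

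The quantity $V_I=\sum_{t\in I}\sigma_t^2$ is random, so we apply (8) to pieces of $I$. For $l\in\mathbb Z$, let $I_l$ be the set of $t\in I$ at which the running sum $\sum_{t'\in I,\,t'\le t}\sigma_{t'}^2$ lies in $(4^{l-1},4^l]$. The event $\{t\in I_l\}$ belongs to $\mathcal F_t$, and $\sum_{t\in I_l}\sigma_t^2\le4^l$.

Let $\Gamma_l=2^{-l}\sum_{t\in I_l}\xi_t$. Conditionally on $\mathcal F_t$, on the event that $t$ is the first element of $I_l$, the exponential supermartingale bound shows that $\Gamma_l$ satisfies the hypothesis of (8). Thus $\chi_l=(\|\Gamma_l\|_w^2-4)_+$ satisfies
$$\mathbb E\chi_l\le e^{-B/2}\,\mathbb P(I_l\ne\emptyset).$$

At most $\tau$ pieces are nonempty. Summing over these, $\sum2^l\le4\sqrt{V_I}$ and $\sum4^l\le6V_I$. Times that belong to no piece have $\xi_t=0$. The triangle inequality therefore gives
$$|I|\,\|\xi_I\|_w^2\le128V_I+X_I,\qquad X_I=2\tau\sum_l4^l\chi_l,\qquad \mathbb EX_I\le12\tau e^{-B/2}\,\mathbb EV_I .$$
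Together with (6) and (7), this yields
$$\Theta_\beta^2\lesssim\frac1B\sum_{t\in\beta}\|r_t\|^2+\frac1\tau\Big(\sum_{t\in\beta}\sigma_t^2+\sum_IX_I\Big).$$

Each time lies in at most $\tau$ dyadic intervals, and $\tau^2e^{-B/2}\lesssim1$ because $B\ge\tau$. Hence $\mathbb E\sum_IX_I\lesssim\mathbb E\sum_{t\in\beta}\sigma_t^2$. Multiply by $kL$, use $kL/\tau\le H$, sum over $\beta$, and apply (5). ∎

For source $j$ and batch $\beta$, let $i$ range over the cells that $j$ visits in $\beta$, and define
$$Q^-_{j,\beta}=\max_i\log\frac1{w_\beta(i)},\qquad Q^+_{j,\beta}=\min_{i,I}\log\frac1{w^I(i)} .$$
Then $0\le Q^+_{j,\beta}\le Q^-_{j,\beta}$. We call $j$ *locked* in $\beta$ if $Q^+_{j,\beta}=0$. Put $Q^+_{j,0}=\log(n/k)$ and
$$c_{j,\beta}=\log(12\tau/c_d)+(d+1)\log(1+D_{j,\beta-1}+D_{j,\beta}).$$
By Step 4, every cell $i$ visited by $j$ in batch $\beta-1$ or $\beta$ satisfies
$$\log(1/w_\beta(i))\le Q^+_{j,\beta-1}+c_{j,\beta}. \tag{9}$$

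**Lemma 3.**
$$\mathbb E\sum_\beta\ \sum_{j\text{ unlocked in }\beta}\tau a_j^2\ \lesssim\ \tau\mathcal E\log(n/k)+\mathsf W+(H/m)\mathsf U .$$

*Proof.* Let $N_{j,\beta}$ be the least element of $\{1,2,4,\dots\}$ that is at least $\min(\tau,2D_{j,\beta})$. Then $N_{j,\beta}\le\min(\tau,1+4D_{j,\beta})$, and $\sum_jN_{j,\beta}\le9k$ by (1).

Split the batch into $N_{j,\beta}$ equal dyadic intervals. Source $j$ stays in a single cell throughout at least half of them. Call these its *rests*, and write $i_I$ for the cell of a rest $I$. Rests and their cells are deterministic. Define
$$Y_{j,\beta}=\sum_{t\in\beta}r_t(i_{j,t})^2+\sum_{\text{rests }I}\xi_I(i_I)^2 .$$
Orthogonality of martingale increments and (5) give
$$\mathbb E\sum_{j,\beta}Y_{j,\beta}\le\mathbb E\sum_t\Big(\kappa\|r_t\|^2+\frac{9k}\tau\sigma_t^2\Big)\lesssim\mathsf W+(H/m)\mathsf U. \tag{10}$$

Suppose that $j$ is unlocked in $\beta$, and let $G_{j,\beta}=Q^-_{j,\beta}-Q^+_{j,\beta}\ge0$. For each rest we have $w^I(i_I)<1$, and hence $g_I(i_I)^2\le\theta_I^2G_{j,\beta}$. Amplitudes are nonnegative, so $z_t(i_I)\ge a_j$ on $I$. Therefore
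$$|I|a_j^2\le3\theta_I^2G_{j,\beta}+3\sum_{t\in I}r_t(i_I)^2+3\xi_I(i_I)^2 .$$
Summing over the rests gives
$$\tau a_j^2\le6\,\Theta_\beta^2G_{j,\beta}N_{j,\beta}+6Y_{j,\beta}. \tag{11}$$

Now let $\mathcal R$ be a maximal run of consecutive completed batches in which $j$ is unlocked. If $\mathcal R$ starts at batch 1 and has length less than $\log(n/k)$, it contributes at most $\tau a_j^2\log(n/k)$. These runs account for the first term of the lemma.

For any other run, denote averages over $\mathcal R$ by bars. Telescoping (9) gives $\bar G\le\bar c+1$. By Markov's inequality, there is a batch in $\mathcal R$ at which each of $\Theta,G,N,Y$ is at most five times its average. Applying (11) in that batch,
$$\tau a_j^2\lesssim(\bar\Theta)^2(\bar c+1)\bar N+\bar Y .$$

Let $D$ be the average of $D_{j,\beta-1}+D_{j,\beta}$ over $\mathcal R$. By concavity,
$$(\bar c+1)\bar N\lesssim\big[\log(2\tau)+\log(1+D)\big]\min(\tau,1+4D)\lesssim L\Big(1+\frac{kD}{v\tau}\Big).$$
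To check the last inequality when $v\ge k$, use $\tau=1$ and $\log(1+D)\le\log(v/k)+kD/v$. When $v<k$, use $k/(v\tau)>1/2$, together with $\log(1+D)\le\log(2\tau)$ if $D\le\tau$, and $\tau\log(1+D)\le D\log(1+\tau)$ if $D>\tau$.

Since $\bar\Theta\le\mathcal M\Theta(\beta)$ for every $\beta\in\mathcal R$, we obtain
$$|\mathcal R|\,\tau a_j^2\lesssim\sum_{\beta\in\mathcal R}\Big[L\Big(1+\frac{k(D_{j,\beta-1}+D_{j,\beta})}{v\tau}\Big)\mathcal M\Theta(\beta)^2+Y_{j,\beta}\Big].$$
Sum over runs and sources. For each $\beta$, the coefficients of $\mathcal M\Theta(\beta)^2$ add up to at most $3kL$. The maximal inequality, Lemma 2 and (10) finish the proof. ∎

### 4.2 The estimate follows the locked sources

We build an auxiliary sequence, used only in the analysis. Give each source one of the $\tau$ positions in a batch as its *slot*, with at most $s$ sources per slot. This is possible by (1). All sources are initially *off*. At its slot in batch $\beta\ge2$, source $j$ is set *on* if it was locked in $\beta-1$, and off otherwise. Let
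$$z_t'=\sum_{j\text{ on at }t}a_j\mathbf 1_{i_{j,t}},\qquad \Delta_t=z_t'-z_{t-1}',\qquad \mathsf Z=\mathbb E\sum_t\|z_t-z_t'\|^2 ,$$
with $z_t'=\tilde x_t=0$ for $t\le0$. Both $z_t'$ and $\alpha_t$ are determined by $A_1,\dots,A_{t-1}$.

**Lemma 4.** We have
$$\mathsf Z\lesssim\tau\mathcal E\log(en/k)+\mathsf W+(H/m)\mathsf U. \tag{12}$$
Moreover, for every $t$,
$$\sum_{i:\,\Delta_t(i)\ne0}\omega_t(i)^2\lesssim H,\qquad \sum_{i:\,z_t'(i)\ne0}\omega_t(i)^2\lesssim\tau H. \tag{13}$$

*Proof.* We have $\|z_t-z_t'\|^2\le\kappa\sum_{j\text{ off}}a_j^2$. A source is off for at most $2\tau$ initial steps, and for $\tau$ further steps per batch in which it is unlocked. So (12) follows from Lemma 3.

Let $t$ lie in batch $\beta$. A source $j$ that is on at $t$ or at $t-1$ was locked in $\beta-1$ or in $\beta-2$. Applying (9) once or twice, its cells $i\in\{i_{j,t-1},i_{j,t}\}$ satisfy
$$\omega_t(i)^2\le\log(e\tau)+c_{j,\beta-1}+c_{j,\beta}.$$
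For $q\ge s$, concavity and (1) show that the sum of the right side over at most $q$ sources is
$$\lesssim q\log(2\tau)+q\log(1+2v\tau/q)\lesssim qL .$$
At most $s$ sources move at time $t$, and at most $s$ have their slot there. Taking $q=2s$ gives the first bound in (13). Taking $q=k$ gives the second. ∎

**Lemma 5.** For an absolute constant $c>0$,
$$\mathsf U\lesssim\mathsf X+\mathsf Z+\mathsf W+e^{-cm}\mathsf S .$$

*Proof.* Condition on $A_1,\dots,A_{t-1}$. Write $A=A_t'$ and $\nu(x)=50m^{-1/2}\sum_i\omega_t(i)|x(i)|$. Step 1 minimizes $\nu(x)+10\|A(\Delta_t-x)+\varepsilon\|$, where
$$\varepsilon=Aq_t+e_t',\qquad q_t=\tilde x_t-x_{t-1}-\Delta_t .$$

Let $\mathcal T=\{x:\|x\|=1,\ \nu(x)\le4\}$. For $x\in\mathcal T$,
$$\langle\gamma,x\rangle\le2\sum_i\omega_t(i)|x(i)|+\big\|(|\gamma|-2\omega_t)_+\big\| .$$
The Gaussian tail bound gives $\mathbb E(|\gamma(i)|-2\omega_t(i))_+^2\le2e^{-2\omega_t(i)^2}\le\alpha_t(i)$. By (3),
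$$\mathbb E\sup_{x\in\mathcal T}\langle\gamma,x\rangle\le0.16\sqrt m+\sqrt{3H}\le0.18\sqrt m .$$
Apply Gordon's theorem with $u=\sqrt m/4$. With probability at least $1-e^{-m/32}$ we have $\|Ax\|\ge1/2$ on $\mathcal T$, and hence
$$4\|x\|\le\nu(x)+8\|Ax\|\quad\text{for all }x. \tag{14}$$

Let $f=\hat\Delta_t-\Delta_t$, and let $f_0$ be its restriction to the support of $\Delta_t$. By (13) and Cauchy–Schwarz, $\nu(f_0)\le\|f\|$ when $C_0$ is large. Also $\nu(\Delta_t+f)\ge\nu(\Delta_t)+\nu(f)-2\nu(f_0)$. Comparing the objective at $\hat\Delta_t$ and at $\Delta_t$ therefore gives
$$\nu(f)+10\|Af\|\le2\|f\|+20\|\varepsilon\| .$$
On the event (14), this implies $\|f\|\le10\|\varepsilon\|$.

On the complementary event we use (4), Cauchy–Schwarz and Gaussian fourth moments. The contribution of this event to $\mathbb E\|f\|^2$ is
$$\lesssim me^{-m/64}\big(\|\Delta_t\|^2+\|q_t\|^2+\|e_t\|^2\big).$$
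Since $u_t=q_t-f$ and $\mathbb E\|Aq_t\|^2=\|q_t\|^2$, we obtain
$$\mathbb E\|u_t\|^2\lesssim\mathbb E\|q_t\|^2+\|e_t\|^2+e^{-m/128}\,\mathbb E\|\Delta_t\|^2 .$$

Finally,
$$q_t=(\tilde x_t-z_t')-(\tilde x_{t-1}-z_{t-1}')+(\tilde x_{t-1}-x_{t-1}),$$
so $\mathbb E\sum_t\|q_t\|^2\lesssim\mathsf X+\mathsf Z+\mathsf W$. As $\Delta_1=0$, we also have $\mathbb E\sum_t\|\Delta_t\|^2\lesssim\mathsf S+\mathsf Z$. ∎

Lemma 5 allows the prediction to amplify earlier errors by a constant factor. The refinement step offsets this amplification. We begin with a single filter.

**Lemma 6.** Let a filter of level $h$ start at $\zeta_0$ and receive $(b_l,\alpha_l)$ for $l=1,\dots,q$, where $q\le\tau$. Let $\mu_l$ be its states and $\hat x_l$ its outputs, and put $J_l=\int(\zeta-b_l)^2\,\mu_l(d\zeta)$.

(a) For all real $\zeta_1,\dots,\zeta_q$,
$$\sum_l\big[J_l-(\zeta_l-b_l)^2\big]\le4h^2\Big[2\sum_l\alpha_l+\sum_{l:\,\zeta_l\ne\zeta_{l-1}}\log\frac{\sqrt\tau}{\alpha_l}\Big].$$

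(b) If $\mu_{l-1},\alpha_l,\zeta_l$ are fixed and $b_l\sim N(\vartheta,\varsigma^2)$ with $\varsigma\le h$, then
$$\mathbb E(\hat x_l-\vartheta)^2-(\zeta_l-\vartheta)^2\le\mathbb E\big[J_l-(\zeta_l-b_l)^2\big].$$

*Proof.* (a) Let $\phi_l(\zeta)=(\zeta-b_l)^2/(4h^2)$, let $\Lambda_l$ be the normalizer in (2), and put $p=\alpha_l/\Lambda_l$. The state $\mu_l$ is a mixture of two parts.

The Gaussian part has weight $p$, and the mean of $\phi_l$ under it is $1/2$. The other part is $e^{-\phi_l}\mu_{l-1}/((1-p)\Lambda_l)$. Its relative entropy with respect to $\mu_{l-1}$ is nonnegative, so the mean of $\phi_l$ under it is at most $-\log((1-p)\Lambda_l)$. Using $-(1-p)\log(1-p)\le p$ and $\log y\le y/e$, we get
$$\frac{J_l}{4h^2}\le-\log\Lambda_l+p\log\frac{e^{3/2}\alpha_l}{p}\le-\log\Lambda_l+2\alpha_l .$$

Expanding (2) writes $\prod_l\Lambda_l$ as a sum of nonnegative terms, one for each set of times at which the Lebesgue component is chosen. Keep the term for the set $\{l:\zeta_l\ne\zeta_{l-1}\}$. The initial segment contributes $e^{-\sum\phi_l(\zeta_0)}$. A later segment that starts at $l_0$ and has length $q'\le\tau$ contributes
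$$\alpha_{l_0}\int e^{-\sum\phi_l(\zeta)}\frac{d\zeta}{2h\sqrt\pi}=\frac{\alpha_{l_0}}{\sqrt{q'}}\,e^{-\min_\zeta\sum\phi_l(\zeta)}\ge\frac{\alpha_{l_0}}{\sqrt\tau}\,e^{-\sum\phi_l(\zeta_l)},$$
where the sums run over the segment. Taking logarithms proves (a).

(b) As a function of $b_l$, the output $\hat x_l$ grows at most linearly and has derivative $\operatorname{Var}(\mu_l)/(2h^2)$. Also $(\hat x_l-b_l)^2=J_l-\operatorname{Var}(\mu_l)$. Stein's identity gives
$$\mathbb E(\hat x_l-\vartheta)^2=\mathbb E\big[J_l-(1-\varsigma^2/h^2)\operatorname{Var}(\mu_l)\big]-\varsigma^2\le\mathbb EJ_l-\varsigma^2 .$$
Now subtract $(\zeta_l-\vartheta)^2=\mathbb E(\zeta_l-b_l)^2-\varsigma^2$. ∎

**Lemma 7.** $\;\mathsf X\lesssim\mathsf Z+\mathsf W+\sqrt{H/m}\;\mathsf U$.

*Proof.* We first bound the total size of the epochs opened by time $T$. Consider an epoch $[t_0,t_0+\ell)$ of level $h$. By the minimality of $\ell$,
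$$\sum_{t=t_0-\ell+1}^{t_0}\sigma_t\ge(\ell-1)\delta h+h/2\ge\delta\ell h .$$
Thus $\mathcal M\sigma\ge\delta h/2$ throughout the epoch. Epochs of equal level are disjoint, and the levels are powers of two. Therefore
$$\sum_{\text{epochs}}\ell h^2\lesssim\delta^{-2}\sum_{t\in\mathbb Z}\mathcal M\sigma(t)^2\lesssim\delta^{-2}\sum_t\sigma_t^2. \tag{15}$$

Next we define a comparison vector $\hat z_t$ at each time $t$ served by such an epoch.

- If $\ell=\tau$, let $\hat z_t=z_t'$.
- If $\ell<\tau$, let $\hat z_t(i)$ be the starting point of filter $i$ when $z'(i)$ is constant on $[t_0-\ell,t]$. Otherwise let $\hat z_t(i)=z_t'(i)$.

When $\sigma_t=0$, let $\hat z_t=z_t'$. In every case $\hat z_t$ is $\mathcal F_t$-measurable.

Put $\psi_t=\pi_t+\|\tilde x_t-z_t'\|$, so that $\|p_t-z_t'\|\le\sqrt m\,\sigma_t+\psi_t$. When $\ell<\tau$, the vector $\hat z_t-z_t'$ is a restriction of the average of $p-z'$ over $[t_0-\ell,t_0)$. Hence, in all cases,
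$$\|\hat z_t-z_t'\|\le2\delta\sqrt m\,\sigma_t+2\,\mathcal M\psi(t). \tag{16}$$

Apply Lemma 6(a) to each filter of an epoch, comparing with $\hat z_t(i)$ at the served times. Each change of this comparison sequence is charged to a distinct change of $z'(i)$, which occurs no later and lies in $(t_0-\ell,t_0+\ell)$. The only exception is the first step of an epoch with $\ell=\tau$, where the changes are the support of $z'_{t_0}$.

By (3) and $\alpha_t\le1/\tau$, we have $\log(\sqrt\tau/\alpha_t(i))\lesssim\omega_{t'}(i)^2$ whenever $1\le t'\le t\le t'+2\tau$. So (3) and (13) show that the right sides in Lemma 6(a), summed over cells, are $\lesssim\ell h^2H$.

Let $\vartheta_t=\tilde x_t+\eta_t$. Apply Lemma 6(b) to each cell conditionally on $\mathcal F_t$, noting that $x_t=\vartheta_t$ when $\sigma_t=0$. Sum over $t$, and group the resulting terms by epoch inside the expectation. By (15),
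$$\mathbb E\sum_t\|x_t-\vartheta_t\|^2\lesssim\mathbb E\sum_t\|\hat z_t-\vartheta_t\|^2+\delta^{-2}H\,\mathbb E\sum_t\sigma_t^2 .$$
Now (16), the maximal inequality and Lemma 1 give
$$\mathsf X\lesssim\mathsf Z+\mathsf W+\Big(\delta^2+\frac1m+\frac{H}{\delta^2m}\Big)\mathsf U .$$
The claim follows from $\delta^2=\sqrt{H/m}$. ∎

### 4.3 Main results

**Theorem 1.** There are positive constants $C_0,C,c$, depending only on $d$ and $\kappa$, with the following property. Let Assumption 1 hold and let $m\ge C_0H$. Then, for every $T$ and every $k$-source trajectory $z$ of speed at most $v$, O-WT satisfies
$$\mathbf{Reg}^C_T(z)\le C\,\tau\,\mathcal E\log\frac{en}k+Ce^{-cm}\sum_{t=2}^T\|z_t-z_{t-1}\|^2 .$$

The area appears only in the first term, which is paid once.

*Proof.* Put $\mathsf W'=\mathsf W+\tau\mathcal E\log(en/k)$. Lemma 7 and (12) give $\mathsf X+\mathsf Z\lesssim\mathsf W'+\sqrt{H/m}\,\mathsf U$. Substituting Lemma 5,
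$$\mathsf X+\mathsf Z\lesssim\mathsf W'+e^{-cm}\mathsf S+\sqrt{H/m}\,(\mathsf X+\mathsf Z).$$
All terms are finite, and the implied constant does not grow with $C_0$. For $C_0$ large enough, the last term is absorbed into the left side. ∎

**Theorem 2.** Let Assumption 1 hold. After enlarging $C_0$ and $C$, O-WT with parameters $k,v$ and $m\ge C_0H$ satisfies, for every $T$ and every $k$-source trajectory $z$ of any speed,
$$\mathbf{Reg}^C_T(z)\le C\,\mathcal E\Big(\tau\log\frac{en}k+\frac{P_T}v\Big).$$

Given $m$, one can choose the largest admissible $v$. When $m\le k$ and $m$ exceeds a large multiple of $\log(ek)$, the coefficient $1/v$ is then $O(\log(ek/m)/m)$. When $m/k$ is large, it is $k^{-1}e^{-\Theta(m/k)}$.

*Proof.* Decompose the motion of $z$ into $P_T$ unit moves along shortest paths in $\mathcal G$. Order them by time, and within each time by source. Define a delayed trajectory $z^\circ$, with the same initial positions, that executes at each step the first $v$ pending moves, or all of them if there are fewer.

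The trajectory $z^\circ$ has speed at most $v$. It has at most $2\kappa+1$ sources per cell: each source is at its position in one of two consecutive configurations of $z$, except for at most one source in transit.

If $z_t^\circ\ne z_t$, then exactly $v$ moves were executed at time $t$. There are at most $P_T/v$ such times, so
$$\sum_t\|z_t^\circ-z_t\|^2\lesssim\mathcal EP_T/v .$$
Also $z^\circ$ changes at most $P_T$ times, so $\sum_{t\ge2}\|z^\circ_t-z^\circ_{t-1}\|^2\lesssim\mathcal EP_T$. For large $C_0$ we have $e^{-cm}\le e^{-H}\le1/v$. Apply Theorem 1 to $z^\circ$, with $2\kappa+1$ in place of $\kappa$, and use
$$\|z^\circ_t-\tilde x_t\|^2\le2\|z_t-\tilde x_t\|^2+2\|z_t^\circ-z_t\|^2. \qquad ∎$$

## 5 Lower bound on the number of measurements

In this section Assumption 1 is dropped. The matrices have $M$ rows and any joint distribution that is independent of the signal. Each estimate may depend on all matrices and measurements, past and future. The proof adapts the Gaussian channel argument of Price and Woodruff [19].

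**Theorem 3.** Let $n\ge2k+v$, let $0<\epsilon\le1/400$, and suppose that $M\log(1+2/\epsilon)<H/4$. There exist a random $k$-source trajectory $z$ of speed at most $v$, with unit amplitudes and distinct cells, and a random signal $\tilde x$, with the following properties. With $e_t=0$, for every even $T$ and every estimator,
$$\mathbb E\sum_t\|x_t-\tilde x_t\|^2\ge\frac{sT}{100},\qquad \mathbb E\sum_t\|z_t-\tilde x_t\|^2\le\epsilon sT,\qquad \sum_{t\ge2}\|z_t-z_{t-1}\|^2\le2sT .$$

*Proof.* Let $q=\lfloor\max(k,v)/s\rfloor\ge1$. Along a Hamiltonian path of $\mathcal G$, place $s$ groups on disjoint sets of cells, each with $q+1$ possible configurations.

- If $v\ge k$, a group is one source with $q+1$ consecutive cells. The first cell is its home, and the source may occupy any of these cells.
- If $v<k$, a group consists of $q$ sources, each with a home cell and an adjacent spare cell. Either all of them are at home, or exactly one is in its spare cell. Sources outside the groups never move.

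At odd times all sources are at home and $\tilde x_t=z_t$. At each even time, every group independently takes a uniformly random configuration. The signal $\tilde x_t$ then equals $z_t$ plus independent $N(0,\epsilon/(q+1))$ variables on the cells of the groups. There are at most $2s(q+1)$ such cells. The speed bound and the last two inequalities follow.

Fix an even $t$ and condition on the matrices. Measurements at other times are independent of $(z_t,y_t)$. The covariance of $z_t$ is at most $2I/(q+1)$. After restricting the rows to the cells of the groups and orthonormalizing them, the Gaussian maximum entropy bound gives
$$I(z_t;y_t)\le\frac M2\log(1+2/\epsilon)<H/8 .$$

Round $x_t$ to the nearest configuration in each group. Suppose that the average probability of error were at most $1/10$. Independence of the groups and Fano's inequality would give
$$I(z_t;y_t)\ge s\big[0.9\log(q+1)-0.3251\big]\ge0.43\,s\log(q+1)\ge H/8,$$
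where we used $L\le\log(e(q+2))\le3.1\log(q+1)$. This is a contradiction.

Configurations of a group are at distance at least $\sqrt2$ from each other, so each rounding error implies a squared error of at least $1/2$. Hence $\mathbb E\|x_t-z_t\|^2\ge s/20$, and
$$\mathbb E\|x_t-\tilde x_t\|^2\ge s/40-2\epsilon s\ge s/50 .$$
Summing over even $t$ completes the proof. ∎

We draw three consequences. In each of them we take $\epsilon=1/(400C)$, and $o(T)$ terms are uniform over signals for fixed $\mathcal E$.

*Theorem 1 uses the optimal order of measurements.* Let $n\ge2k+v$. Suppose that a scheme guarantees $\mathbf{Reg}_T^C(z)\le\frac1{800}\sum_t\|z_t-z_{t-1}\|^2+o(T)$ for all signals and all trajectories of speed at most $v$. Then Theorem 3 forces
$$M\ge\frac{H}{4\log(1+800C)} .$$

*The exponential decay in Theorem 2 has the right order.* Suppose that a scheme guarantees $\mathbf{Reg}_T^C(z)\le\lambda\mathcal EP_T+o(T)$. Then $\lambda\ge3/(400v)$ for every $v\ge k$ that satisfies the hypotheses of Theorem 3. For fixed $C$, $M\ge k$ and $n$ large, this gives $\lambda\ge k^{-1}e^{-O(M/k)}$.

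*Both memory and changing matrices are needed.* Suppose that $A_t$ is constant, or that $x_t$ depends only on $(A_t,y_t)$. Let $n\ge2k$. Place each source uniformly in its own block of $\lfloor n/k\rfloor$ cells, add the Gaussian perturbation as above, and keep the signal constant in time. The same proof gives an error of at least $k/50$ at every step, unless
$$M\log(1+2/\epsilon)\ge0.8\,k\log\lfloor n/k\rfloor .$$
Thus the dependence on $n$ cannot be removed for the snapshot minimizers used as the benchmark in [11], nor for a fixed dictionary such as the one in its localization experiment.

## 6 Conclusions

For sources with constant nonnegative amplitudes and bounded occupancy on a large grid of fixed dimension, tracking in the sense of Theorem 1 takes $\Theta\big(\log\binom{k+v}{k}\big)$ non-adaptive measurements per step. Fresh Gaussian matrices and an online algorithm attain this order, with no model of the motion beyond its speed. The constants in the proof are large, and we have not tested the algorithm numerically. It remains open whether the result extends to fading amplitudes, to structured sensing matrices, or to sensors that communicate only with their neighbors.

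## References

[1] R. P. Adams and D. J. C. MacKay. Bayesian online changepoint detection. arXiv:0710.3742, 2007.

[2] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.*, 36(4), 2008.

[3] D. Ba, B. Babadi, P. Purdon, and E. Brown. Exact and stable recovery of sequences of signals with sparse increments via differential $\ell_1$-minimization. In *NIPS*, 2012.

[4] A. Balavoine, C. J. Rozell, and J. Romberg. Discrete and continuous-time soft-thresholding for dynamic signal recovery. *IEEE Trans. Signal Process.*, 63(12), 2015.

[5] L. Ballotta, G. Joseph, W. Abbas, S. M. Fosson, C. R. Murthy, M. Nagahara, A. Olshevsky, K. Poe, and R. Vidal. Sparsity in control problems: Recent trends and open challenges. arXiv:2610.09787, 2026.

[6] Y. Barniv. Dynamic programming solution for detecting dim moving targets. *IEEE Trans. Aerosp. Electron. Syst.*, 21(1), 1985.

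[7] A. Belloni, V. Chernozhukov, and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 98(4), 2011.

[8] N. P. Bertrand, A. S. Charles, J. Lee, P. B. Dunn, and C. J. Rozell. Efficient tracking of sparse signals via an earth mover's distance dynamics regularizer. *IEEE Signal Process. Lett.*, 27, 2020.

[9] A. S. Charles, A. Balavoine, and C. J. Rozell. Dynamic filtering of time-varying sparse signals via $\ell_1$ minimization. *IEEE Trans. Signal Process.*, 64(21), 2016.

[10] D. L. Donoho, A. Maleki, and A. Montanari. Message-passing algorithms for compressed sensing. *Proc. Natl. Acad. Sci.*, 106(45), 2009.

[11] S. M. Fosson. Centralized and distributed online learning for sparse time-varying optimization. *IEEE Trans. Autom. Control*, 2021. arXiv:2001.11939.

[12] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Springer, 2013.

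[13] G. H. Hardy and J. E. Littlewood. A maximal theorem with function-theoretic applications. *Acta Math.*, 54, 1930.

[14] C. Hegde, P. Indyk, and L. Schmidt. Approximation algorithms for model-based compressive sensing. *IEEE Trans. Inf. Theory*, 61(9), 2015.

[15] M. Herbster and M. K. Warmuth. Tracking the best expert. *Mach. Learn.*, 32, 1998.

[16] G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Trans. Inf. Theory*, 52(8), 2006.

[17] R. P. S. Mahler. Multitarget Bayes filtering via first-order multitarget moments. *IEEE Trans. Aerosp. Electron. Syst.*, 39(4), 2003.

[18] A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro. Online optimization in dynamic environments: Improved regret rates for strongly convex problems. In *IEEE CDC*, 2016.

[19] E. Price and D. P. Woodruff. $(1+\epsilon)$-approximate sparse recovery. In *IEEE FOCS*, 2011.

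[20] H. Rauhut and R. Ward. Interpolation via weighted $\ell_1$ minimization. *Appl. Comput. Harmon. Anal.*, 40(2), 2016.

[21] N. Vaswani and W. Lu. Modified-CS: Modifying compressive sensing for problems with partially known support. *IEEE Trans. Signal Process.*, 58(9), 2010.

[22] N. Vaswani and J. Zhan. Recursive recovery of sparse signal sequences from compressive measurements: A review. *IEEE Trans. Signal Process.*, 64(13), 2016.

[23] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
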